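# Price-Directed Bounds for Replenishment of Subsets: The Trade-off Between Size and Accuracy Under General Costs

Claude

*Autonomous unpublished manuscript*

Adelman (2003) bounds the optimal cost of replenishing $n$ items from below by approximating the bias function of a semi-Markov decision process with a linear function. He suggests that richer functional forms will give better bounds. We determine how much better they can be, in the worst case over monotone replenishment costs. For $1\le \ell\le n$, the largest ratio of the optimal cost to the bound from polynomials of degree $\ell$ is $\ln(n/\ell)+O(\ln\ln n)$. Up to the same error term, no family of functions with the same Vapnik–Chervonenkis dimension does better. This covers fixed bases, adaptively chosen piecewise linear ridge functions, and piecewise linear neural networks. On our hard instances the richer family adds nothing to the linear bound. Yet when its dimension is $2^{o(n)}$, the original price-directed policy, started from empty tanks with uniform optimal prices, is asymptotically optimal on them. These instances take their costs from a list of long routes, and the list is somewhat longer than the dimension of the family. We do not claim the negative results for traveling salesman costs.

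(*Joint Replenishment; Approximate Dynamic Programming; Price-Directed Operations; Worst-Case Analysis*)

## 1. Introduction

This section describes the system and gives a small example in which a nonlinear approximation closes the gap left by linear prices. It then states our results and relates them to earlier work.

### 1.1. System Description

We use the model of Adelman (2003). Each item $i\in\mathbf I=\{1,\dots,n\}$ is held in a tank of size $S_i>0$ and is consumed at rate $\lambda_i>0$. A full tank therefore lasts $T_i=S_i/\lambda_i$.

A *dispatch* $(I,d)$ consists of a nonempty set $I\subseteq\mathbf I$ and quantities $0\le d_i\le S_i$ that vanish outside $I$ and total at most the truck capacity $D$. It takes no time and costs $C_I>0$. The only other assumption on costs is that $C_I\le C_J$ whenever $I\subseteq J$. We write $C_i$ for $C_{\{i\}}$.

A schedule must keep the inventory vector in the box $\mathbf B=\prod_i[0,S_i]$. Let $g^*$ be the infimum of the long-run average cost over all schedules. It does not depend on the initial inventories.

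### 1.2. Motivating Example

A function $h$ of the inventories proves that $g^*\ge g$ if consumption raises $h$ at rate at least $g$ and no dispatch lowers $h$ by more than its cost. Adelman's bound, which we call $g_1$, is the best one obtainable from a linear function $h(s)=-\sum_iV_is_i$. The $V_i$ are his prices.

**Example 1.** Take three items with $\lambda_i=S_i=1$, and let $D=2$. Visiting one or two items costs 1, and visiting all three costs 2. The optimal prices are $V_i=1/2$, so $g_1=3/2$. The obvious schedule makes two trips per unit time and costs 2. The linear bound leaves open whether a quarter of this cost could be saved.

Now try $h(s)=-\min_is_i-\max_is_i$. Consumption raises it at rate 2, and no dispatch lowers it by more than 2. A dispatch that skips an item leaves the new minimum at or below the old maximum, so it lowers $h$ by at most 1. Hence $g^*=2$. The schedule was optimal, and a simple piecewise linear function proves it.

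### 1.3. Size and Accuracy

Adelman (2003, §2.4) proposes stronger functional forms as a way to improve his bound. In his §8.4 he observes that performance guarantees worsen as trucks grow relative to tanks. He suspects that the bound is at fault and not the policy, and proposes stronger approximations as the way to find out. This raises three questions:

(1) How accurate can a functional form of a given size be? (§4)

(2) When it is inaccurate, can the price-directed policy still be good? (§5)

(3) Does any standard form attain the limit? (§6)

We measure the size of a family of functions by a Vapnik–Chervonenkis (VC) dimension, defined in §3. For a linear space, it is at most the number of basis functions. The *gap* of a family is the supremum, over $n$-item instances, of $g^*$ divided by the best bound that a member of the family proves.

Theorem 1 shows that a family of dimension $m\ge n$ has gap at least $\ln x-2\ln\ln x-5$, where $x=n/\ln m$, provided $x$ exceeds an absolute constant. Theorem 2 shows that on the same instance the price-directed policy, started from empty tanks with uniform optimal prices, is within a factor $1+O(\ln\ln x/\ln x)$ of optimal. Theorem 3 shows that polynomials of degree $\ell\le n$ have gap at most $\ln(n/\ell)+3\ln\ln n+54$. This last guarantee holds for arbitrary consumption rates, tank sizes, truck capacity and monotone costs.

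Together these results give the following picture.

| Dimension allowed | Smallest possible gap | Attained by |
|---|---|---|
| $n$ | $(1+o(1))\ln n$ | linear prices |
| $\exp(n^{o(1)})$, at least $n$ | $(1+o(1))\ln n$ | linear prices |
| $\exp(n^{\gamma})$, with $0<\gamma<1$ fixed | $(1-\gamma+o(1))\ln n$ | polynomials |

In particular, Adelman's $n$ prices already have the best worst-case guarantee of any approximation of polynomial dimension, including the leading constant. A bounded gap requires dimension $2^{\Omega(n)}$.

### 1.4. Literature Review

We are not aware of an earlier matching pair of bounds on the size and accuracy of functional approximations for this problem.

**1.4.1. Replenishment of Subsets.** Adelman and Klabjan (2005) develop an exact duality theory for the model. Klabjan and Adelman (2007) give a convergent algorithm that generates piecewise linear ridge functions, and Adelman and Klabjan (2012) use it to tighten the bound numerically. These are the closest successors of Adelman (2003). Theorem 1 limits how quickly any such method can progress in the worst case.

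For routing costs without truck capacities, Bosman et al. (2017) give a logarithmic approximation algorithm for a discrete-time version. The auxiliary problem in our §6.1 is a covering problem with time windows, of the kind used by Bosman and Olver (2019).

**1.4.2. Approximate Dynamic Programming.** Restricting the optimality inequalities to a space of functions goes back to Schweitzer and Seidmann (1985). De Farias and Van Roy (2003) bound the resulting error in terms of the best approximation available in that space. Pakiman et al. (2020) generate the space at random. Dong et al. (2019) construct decision processes whose optimal value functions need exponentially many linear pieces.

De Farias and Van Roy (2004) use VC theory to show that a small sample of constraints nearly determines an approximate linear program. We use their idea adversarially: the sampled actions become the only cheap actions of the instance.

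**1.4.3. Set Covering.** The logarithm has the same source as in set covering (Lovász 1975), and our estimates for random covers and for the greedy rule are standard. Cygan et al. (2009) approximate set cover within $(1-\gamma)\ln n+O(1)$ in time exponential in $n^\gamma$. Chlamtáč et al. (2012) obtain a ratio of about $\ln(n/\ell)$ from $\ell$ rounds of lift-and-project with the objective lifted.

Theorem 3 has the same shape. However, it concerns an infinite horizon with many time scales, and its polynomials are functions of the inventories alone. Theorem 1 needs no complexity assumption and is not tied to a particular hierarchy.

## 2. Single-Item Analysis

With one item the linear bound is exact. We use this case to introduce the device behind Theorem 3, which is a polynomial that keeps track of a deadline.

### 2.1. A Polynomial Ramp

**Lemma 1.** *Let $0<\eta<1/2$ and $\rho=\lceil32\ln(1/\eta)\rceil$. There is a polynomial $\varphi:[0,1]\to[0,1]$ of degree at most $\rho$ such that*
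$$0\le\varphi'\le4,\qquad \varphi\le\eta\ \text{ on }[0,\tfrac14],\qquad \varphi\ge1-\eta\ \text{ on }[\tfrac34,1].$$

**Proof.** Let $f$ equal 0 on $[0,3/8]$, equal 1 on $[5/8,1]$, and be linear in between. Take its Bernstein polynomial $\varphi(y)=E f(X/\rho)$, where $X\sim\mathrm{Bin}(\rho,y)$. With $X'\sim\mathrm{Bin}(\rho-1,y)$,
$$\varphi'(y)=\rho\,E\big[f((X'+1)/\rho)-f(X'/\rho)\big]\in[0,4].$$
For $y\le1/4$, Hoeffding's inequality gives $\varphi(y)\le\Pr(X/\rho>3/8)\le e^{-\rho/32}\le\eta$. The other end is symmetric. □

### 2.2. A Bound from One Deadline

Drop the subscripts and suppose $S\le D$. Imagine a request for one tankful that opens at time 0 and closes at time $3T$. For $0\le t\le 3T$, put
$$y(t,s)=\frac{t+s/\lambda}{4T}.$$
This is the projected stockout time, rescaled to lie in $[0,1]$. It stays constant between deliveries. It is at most $1/4$ when the request opens and at least $3/4$ when it closes. We interpret $1-\varphi(y)$ as the probability that the request is still pending.

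Now average the expected cost of the pending request over time:
$$h(s)=\frac{C}{3T}\int_0^{3T}\big[1-\varphi(y(t,s))\big]\,dt .$$
This is a polynomial in $s$. A delivery of $d$ lowers it by at most $Cd/S\le C$, while consumption raises it at rate
$$-\lambda h'(s)=\frac{C}{3T}\big[\varphi(y(3T,s))-\varphi(y(0,s))\big]\ge(1-2\eta)\frac{C}{3T}.$$

Thus $h$ proves about a third of the optimal cost $C/T$. The advantage over a linear function is that the construction extends to many interacting requests. Its degree then depends only on how many are open at once.

### 2.3. Outline of the Multi-Item Analysis

In §3 we define the bounds and the dimension. In §4 we build the hard instances, and in §5 we run the price-directed policy on them. In §6 we extend the construction above and prove the guarantee for polynomials. We combine the results in §7. In §8 we give a separate example with few and short routes.

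## 3. The Multi-Item Formulation

### 3.1. Bounds from a Family of Functions

Decisions are made at stockouts. A *transition* consists of a state $s\in\mathbf B$ and a dispatch $(I,d)$ such that $s_j=0$ for some $j\in I$ and $s+d\in\mathbf B$. Its duration and next state are
$$\tau=\min_i\,(s_i+d_i)/\lambda_i,\qquad s'=s+d-\lambda\tau .$$

Let $\mathcal F$ be a family of bounded functions of the fill fractions $(s_i/S_i)_i\in[0,1]^n$. We write their values as $h(s)$. Define $g(\mathcal F)$ as the supremum of all $g$ for which some $h\in\mathcal F$ satisfies
$$h(s)-h(s')+g\tau\le C_I\qquad\text{for every transition.}\tag{1}$$
The family is fixed in advance, but the member $h$ may depend on the instance in any way. Write $g_\ell$ for the bound from polynomials of total degree at most $\ell$.

We use two facts from Adelman (2003, §4). First, $g(\mathcal F)\le g^*$. Second, $g_1$ is the common optimal value of the dual pair
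$$\text{(D)}\qquad \max\Big\{\sum_i\lambda_iV_i:\ \sum_id_iV_i\le C_I\ \text{ for all dispatches }(I,d)\Big\},$$
$$\text{(P)}\qquad \min\Big\{\sum_{(I,d)} C_IZ_{I,d}:\ \sum_{(I,d)} d_iZ_{I,d}=\lambda_i\ \ \forall i,\ \ Z\ge0\Big\},$$
and (P) has an optimal solution with finite support.

Call item $i$ *small* if $S_i\le D$, and *large* otherwise.

**Lemma 2.** *Every small item satisfies $C_i/T_i\le g_1$. Also, $\sum_{i\text{ large}}\lambda_iC_i/D\le g_1$.*

**Proof.** By monotonicity of the costs, (D) admits the vector whose only nonzero entry is $V_i=C_i/S_i$. It also admits the vector with $V_i=C_i/D$ for all $i$. □

### 3.2. The Dimension of a Family

Define $\dim\mathcal F$ as the VC dimension of the collection of sets
$$\{(s,s'):h(s')\le h(s)\},\qquad h\in\mathcal F .$$

The span of $m$ basis functions has dimension at most $m$, because these sets are then preimages of half-spaces through the origin of $\mathbb R^m$. In particular, polynomials of degree $\ell$ have dimension at most $\binom{n+\ell}{\ell}$. Affine functions have dimension at most $n$, since constants cancel.

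A rectified linear network with a fixed architecture, $w$ weights and $L$ layers has VC dimension $O(wL\log w)$ (Bartlett et al. 2019). Applying this to two copies of the network gives the same bound for our dimension. Sums of continuous piecewise linear ridge functions, with freely chosen directions and breakpoints, are networks with one hidden layer.

### 3.3. Route-List Costs

Given a list of subsets called *routes* that cover $\mathbf I$, let $C_I$ be the least number of routes whose union contains $I$. This describes a carrier who offers a menu of routes at a common price. These costs are monotone and subadditive, and Example 1 is of this type.

**Lemma 3.** *Under route-list costs, if $T_i=1$ for all $i$, then $g^*\ge C_{\mathbf I}$.*

**Proof.** A schedule of finite average cost replenishes every item in every interval $(t,t+1]$. By subadditivity, the dispatches in each such interval cost at least $C_{\mathbf I}$. □

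## 4. A Limit on Every Functional Form

**Theorem 1.** *There is an absolute constant $x_0$ with the following property. Let $m\ge n\ge3$ and $x=n/\ln m\ge x_0$, and suppose $\dim\mathcal F\le m$. Then some $n$-item instance, with route-list costs from $O(m\ln x\ln\ln x)$ routes, satisfies*
$$g(\mathcal F)\le g_1\qquad\text{and}\qquad g^*\ge(\ln x-2\ln\ln x-5)\,g_1 .$$

The idea is to take many perfectly efficient cyclic schedules and keep only one route from each. The routes that remain do not fit together, but the family is too small to prove it.

We use the $\varepsilon$-net theorem (Haussler and Welzl 1987, Blumer et al. 1989) in the following form. There is an absolute constant $c_1\ge1$ such that the following holds for $q\ge3$. Suppose a collection of events in a finite probability space has VC dimension at most $m$, and each event has probability at least $1/q$. Then, with probability at least $9/10$, a sample of $\lceil c_1mq\ln q\rceil$ independent points meets every event.

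**Proof of Theorem 1.** Set
$$q=\lceil\ln x\rceil,\qquad k=\lfloor n/q\rfloor,\qquad N=\lceil c_1mq\ln q\rceil,\qquad r=\Big\lfloor\frac{\ln m}{2\ln 2q}\Big\rfloor,$$
and put $u=\ln\big(x/(12q^2)\big)$. Since $m\ge n\ge x$, a large enough $x_0$ ensures that
$$qk\ge n/2,\qquad 1\le r\le k/2,\qquad N(n+1)\le m^3,\qquad 1\le u\le q .$$

*The instance.* Take $qk$ items with $\lambda_i=S_i=1$, and let $D=k$. To have exactly $n$ items, split one of them into $n-qk+1$ equal pieces, dividing its tank and its consumption evenly. The pieces lie in the same routes and have equal fill fractions in every state that we use. We count them as one item throughout.

For an ordered partition $B=(B_1,\dots,B_q)$ of the items into blocks of size $k$, define the state $s(B)$ by
$$s_i(B)=(j-1)/q\qquad\text{for }i\in B_j .$$
Filling $B_1$ is a transition of duration $1/q$. It leads to $s(B')$, where $B'=(B_2,\dots,B_q,B_1)$.

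Draw $N$ such partitions uniformly and independently, and let their first blocks be the routes. We claim that the following all hold with positive probability.

(a) For every $h$ that is affine or belongs to $\mathcal F$, some sampled $B$ has $h(s(B'))\le h(s(B))$.

(b) Every set of $r$ items lies in a route. In particular, the routes cover $\mathbf I$.

(c) No $t=\lfloor(q-1)u\rfloor$ routes cover $\mathbf I$.

*Property (a).* Fix $h$. Around the $q$ rotations of any partition, the increments of $h$ sum to zero, so at least one is nonpositive. The event $\{B:h(s(B'))\le h(s(B))\}$ therefore has probability at least $1/q$. Apply the $\varepsilon$-net theorem once to $\mathcal F$ and once to the affine functions. Then (a) fails with probability at most $1/5$.

*Property (b).* Since $r\le k/2$, a given set of $r$ items lies in a random route with probability at least $(2q)^{-r}\ge m^{-1/2}$. So (b) fails with probability at most
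$$n^r\exp(-N/\sqrt m)\le\exp\big((\ln m)^2-\sqrt m\big),$$
which is below $1/5$ when $x_0$ is large.

*Property (c).* A random route can be generated by including each item independently with probability $1/q$, and then conditioning on the size being $k$. The conditioning event has probability at least $1/(n+1)$, because $k$ is the mode of the size. Hence $t$ given routes cover all items with probability at most
$$(n+1)^t\exp\big(-qk(1-1/q)^t\big).$$
We have $t\le q^2$ and
$$(1-1/q)^t\ge e^{-t/(q-1)}\ge e^{-u}=12q^2/x .$$
Thus $qk(1-1/q)^t\ge6q^2\ln m$. Summing over at most $N^t$ choices of routes, (c) fails with probability at most $m^{3q^2}m^{-6q^2}<1/5$.

*The bounds.* Fix a sample that satisfies (a)–(c). Suppose $(g,h)$ satisfies (1), with $h$ affine or in $\mathcal F$. The transition supplied by (a) has cost 1 and duration $1/q$, and it has $h(s)-h(s')\ge0$. So (1) forces $g\le q$. The prices $V_i=1/k$ are feasible for (D) and have value $q$. Therefore
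$$g(\mathcal F)\le g_1=q .$$

By (c) and Lemma 3, $g^*>(q-1)u\ge q(u-1)$. Finally, $q\le2\ln x$ gives $u-1\ge\ln x-2\ln\ln x-5$. □

## 5. The Price-Directed Operating Policy

At each stockout, Adelman's policy makes a transition that maximizes the net value $\sum_iV_id_i-C_I$, where $V$ is optimal for (D). On the instance just built, this policy is nearly optimal, so the poor guarantee is due almost entirely to the bound.

**Theorem 2.** *If $x_0$ is large enough, then on the instance of Theorem 1 the prices $V_i=1/k$ are optimal for (D), and the price-directed policy with these prices, started from empty tanks, has average cost at most*
$$(\ln x+2)\,g_1\le\Big(1+O\Big(\frac{\ln\ln x}{\ln x}\Big)\Big)g^* .$$
*This holds for any way of breaking ties.*

**Proof.** Optimality of the prices was shown above. Consider a state in which every tank is empty or full, and let $U\ne\emptyset$ be the set of empty ones.

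A dispatch with $C_I\ge2$ has net value at most $-1$. Filling a single empty tank has net value greater than $-1$. The dispatcher therefore pays 1, chooses a route containing as many items of $U$ as possible, and fills all of those items. No time passes until $U$ is exhausted. One time unit later all tanks are empty again. So it suffices to count the steps in one such round.

Apply (a) to $h(s)=-\sum_{i\in U}s_i$. It yields a route containing at least $|U|/q$ items of $U$. After $\lceil q\ln(k/r)\rceil$ steps, at most $qr$ tanks therefore remain empty. By (b), each later step fills at least $\min\{r,|U|\}$ tanks, so $q$ more steps suffice.

A round thus costs at most $q(\ln(k/r)+2)$. For large $x_0$,
$$\frac kr\le x\,\frac{4\ln 2q}{q}\le x .$$
Since $g_1=q$, this proves the first bound. The second follows from Theorem 1. □

## 6. Polynomial Approximations

We now show that polynomials attain the limit. We run the dispatches of (P) at random and repair the shortages that remain, as in randomized rounding with alteration (Srinivasan 2001). The new step is to show that if the repairs are expensive, then a polynomial of low degree proves a correspondingly large lower bound.

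Throughout this section $n\ge3$, and $\varphi$ is the ramp of Lemma 1 with $\eta=1/n$ and $\rho=\lceil32\ln n\rceil$.

### 6.1. From Requests to Polynomials

A *request* $\omega$ consists of a small item $i=i(\omega)$ and a window $[t_\omega,t_\omega+3T_i)$. It is served by any dispatch in its window that has $d_i=S_i$. A finite set $Q$ of requests is *proper* if the windows belonging to each item are disjoint. We use the following notation.

- $W(Q)$ is the least cost of a set of timed dispatches that serves all of $Q$. Inventories play no role in this definition.
- $C(Q)=\sum_{\omega\in Q}C_{i(\omega)}$ is the cost of serving each request by its own trip.
- $\mu(Q)$ is the length of the union of the windows.
- $\operatorname{len}(Q)$ is the sum of the lengths of the windows.

**Lemma 4.** *Let $Q$ be proper, and suppose that no instant lies in more than $\beta$ of its windows. If $\beta\rho\le\ell$, then*
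$$W(Q)\le3\mu(Q)\,g_\ell+\frac2n\,C(Q).$$

**Proof.** Assume $Q\neq\emptyset$. Let $t_0<\dots<t_M$ be the endpoints of the windows, and call $[t_{j-1},t_j)$ period $j$. Let $O_j$ be the set of requests open in period $j$, with $O_0=O_{M+1}=\emptyset$.

For $A\subseteq O_j$, let $w_j(A)$ be the least cost of serving $A$ together with all requests that first open after period $j$, using only periods $j$ and later. Thus $w_0(\emptyset)=W(Q)$ and $w_{M+1}(\emptyset)=0$.

For $t\in[t_{j-1},t_j]$, $s\in\mathbf B$ and $\omega\in O_j$ with item $i$, put
$$y_\omega(t,s)=\frac{t-t_\omega+s_i/\lambda_i}{4T_i}\in[0,1].$$
Let the random set $A_j(t,s)$ contain each $\omega\in O_j$ independently with probability $1-\varphi(y_\omega(t,s))$, and define
$$\Phi_j(t,s)=E\,w_j(A_j(t,s)).$$
Set $\Phi_0=W(Q)$ and $\Phi_{M+1}=0$. Each $\Phi_j$ is a polynomial of degree at most $\beta\rho$. We examine how it changes in three situations.

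*Consumption.* The function $\Phi_j$ depends on its arguments only through the quantities $t+s_i/\lambda_i$. Hence
$$\lambda\cdot\nabla_s\Phi_j=\partial_t\Phi_j.\tag{2}$$

*A dispatch.* Let $(I,d)$ be a dispatch with $s,s+d\in\mathbf B$. It raises $y_\omega$ by $d_i/(4S_i)$. Since $0\le\varphi'\le4$, we can couple the random sets so that $A_j(t,s+d)\subseteq A_j(t,s)$ and $\omega$ lies in their difference with probability at most $d_i/S_i$.

The requests in the difference concern only items of $I$. Each item has at most one open request, so their total volume $Y$ satisfies
$$EY\le\sum_iS_i\,(d_i/S_i)\le D.$$
Each of these requests fits in a truck. Merge trucks until at most one is half full or less. This serves them all with at most $1+2Y/D$ dispatches, each costing at most $C_I$. Adding these dispatches in period $j$ shows that
$$\Phi_j(t,s)-\Phi_j(t,s+d)\le3C_I.\tag{3}$$

*The end of a period.* At time $t_j$, where $0\le j\le M$, couple $A_j$ and $A_{j+1}$ so that they agree on $O_j\cap O_{j+1}$. A solution for $w_{j+1}(A_{j+1})$ becomes one for $w_j(A_j)$ once we add separate trips for two kinds of requests:

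- those that close at $t_j$ and belong to $A_j$;
- those that open at $t_j$ and do not belong to $A_{j+1}$.

A closing request has $y_\omega\ge3/4$, and an opening request has $y_\omega\le1/4$. Each therefore needs a separate trip with probability at most $1/n$. Every request opens once and closes once, so for every $s\in\mathbf B$,
$$\sum_{j=0}^M\big[\Phi_j(t_j,s)-\Phi_{j+1}(t_j,s)\big]\le\frac2n\,C(Q).\tag{4}$$

*The polynomial.* Define
$$h(s)=\frac1{3\mu(Q)}\sum_{j:\,O_j\ne\emptyset}\ \int_{t_{j-1}}^{t_j}\Phi_j(t,s)\,dt .$$
It has degree at most $\ell$. By (3), $h(s)-h(s+d)\le C_I$.

When $O_j$ is empty, $\Phi_j$ is constant. So (2) and (4) give
$$\begin{aligned}
-3\mu(Q)\,\lambda\cdot\nabla h(s)&=\sum_{j=1}^M\big[\Phi_j(t_{j-1},s)-\Phi_j(t_j,s)\big]\\
&=W(Q)-\sum_{j=0}^M\big[\Phi_j(t_j,s)-\Phi_{j+1}(t_j,s)\big]\\
&\ge W(Q)-\frac2n\,C(Q).
\end{aligned}$$
Integrating along the segment from $s+d$ to $s'$ shows that $h$ satisfies (1) with
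$$g=\frac{W(Q)-2C(Q)/n}{3\mu(Q)} .$$
This number is therefore at most $g_\ell$. □

Shortages can be strongly correlated across items, so we must allow many requests to be open at once. We handle this with a layering argument familiar from interval scheduling (compare Alicherry and Bhatia 2003).

**Lemma 5.** *Let $b\ge1$ be an integer with $2b\rho\le\ell$. Every proper $Q$ satisfies*
$$W(Q)\le3\Big(\mu(Q)+\frac{\operatorname{len}(Q)}b\Big)g_\ell+\frac2n\,C(Q).$$

**Proof.** Let $Q_1$ be a minimal subset of $Q$ whose windows have the same union as those of $Q$. Among three intervals with a common point, one is contained in the union of the other two. So no instant lies in three windows of $Q_1$.

Remove $Q_1$ and repeat, obtaining layers $Q_1,Q_2,\dots$. Their unions are nested and decreasing, and $\sum_j\mu(Q_j)\le\operatorname{len}(Q)$.

Combine the layers into consecutive groups of $b$, the last possibly smaller. The union of the first group has length $\mu(Q)$. The union of each later group has length at most the average of $\mu(Q_j)$ over the preceding group. These lengths therefore sum to at most $\mu(Q)+\operatorname{len}(Q)/b$. Apply Lemma 4 with $\beta=2b$ to each group, and add the results. □

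### 6.2. From the Relaxation to a Schedule

**Theorem 3.** *For every instance with $n\ge3$ items and monotone costs, and every integer $1\le\ell\le n$,*
$$g^*\le\big(\ln(n/\ell)+3\ln\ln n+54\big)\,g_\ell .$$

**Proof.** Put
$$b=\Big\lfloor\frac{\ell}{2\rho}\Big\rfloor,\qquad b'=\max\{b,1\},\qquad L=\ln\frac n{b'},\qquad u=L+2\ln(L+1)+6 .$$
Because $6\le u\le6(L+1)$ and $36<e^4$,
$$u^2e^{2-u}\le b'/n.\tag{5}$$

*Random dispatches.* Fix a horizon $H$ and an optimal solution $Z$ of (P) with finite support. Schedule each $(I,d)$ at the points of an independent Poisson process on the real line with rate $uZ_{I,d}$. We say that such a dispatch *offers* $d_i$ to item $i$. The dispatches in $[0,H]$ have expected cost $uHg_1$.

Fix a small item $i$ and an interval of length $(1-1/u)T_i$. Let $X$ be the quantity offered to $i$ in this interval, divided by $S_i$. Then $X$ is compound Poisson, with jumps in $[0,1]$ and mean $\nu=u-1$.

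For $0\le a\le 1$ and $\theta\ge0$, concavity gives $1-e^{-\theta a}\ge a(1-e^{-\theta})$. Hence $Ee^{-\theta X}\le\exp(-\nu(1-e^{-\theta}))$. Taking $\theta=\ln\nu$ in Markov's inequality,
$$\Pr(X\le1)\le\nu e^{1-\nu}\le ue^{2-u}.\tag{6}$$

The *slots* of item $i$ are the intervals $[jT_i/2,(j+1)T_i/2)$, with $j$ an integer, that lie in $[0,H]$. Call a slot *short* if some closed interval of length $T_i$ contains it and is offered less than $S_i$.

Suppose the slot starts at $t$. Every closed interval of length $T_i$ that contains it also contains an interval of length $(1-1/u)T_i$ starting at one of the points
$$t-T_i/2+jT_i/u,\qquad j=0,\dots,\lceil u/2\rceil .$$
There are at most $u$ such points. By (5) and (6), each slot is short with probability at most $b'/n$.

*Repairs.* Stretch time by a factor of 6. The short slots become the windows of a proper set $Q$ of requests. Item $i$ has at most $2H/T_i$ slots, so by Lemma 2,
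$$\mu(Q)\le6H,\qquad E\operatorname{len}(Q)\le6Hb',\qquad E\,C(Q)\le2Hb'g_1 .$$
If $b=0$, then $EW(Q)\le E\,C(Q)\le2Hg_1$. If $b\ge1$, then Lemma 5 and $b\le n$ give $EW(Q)\le36Hg_\ell+4Hg_1$. Since $g_1\le g_\ell$, in both cases $EW(Q)\le40Hg_\ell$.

Take optimal dispatches for $Q$, undo the stretching, and add them to the random dispatches in $[0,H]$. For some outcome, the total cost is at most $(u+40)Hg_\ell$. Fix such an outcome.

Every closed interval of length $T_i$ in $[0,H]$ contains a slot. If the random dispatches offer less than $S_i$ in that interval, then the slot is short and has been repaired. So every such interval is now offered at least $S_i$.

*Feasibility.* Start with full tanks. Let each small item accept as much of every offer as fits, and let large items accept nothing from these dispatches.

The inventory of a small item $i$ is nonnegative up to time $T_i$. Let $T_i<t\le H$, and suppose it is nonnegative up to time $t-T_i$. If the tank is full at some moment of $[t-T_i,t]$, then it lasts until $t$. Otherwise it accepts everything offered in that interval, which is at least the amount $S_i$ consumed. By induction, its inventory is nonnegative throughout $[0,H]$.

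At time $H$, refill each small tank by a separate trip and repeat the plan. Serve each large item by a full truckload whenever it runs out. By Lemma 2, the large items cost at most $g_1$ per unit time. Letting $H\to\infty$ gives
$$g^*\le(u+41)\,g_\ell .$$

Finally, $b'\ge\ell/(4\rho)$ and $\rho\le33\ln n$. Hence $L\le\ln(n/\ell)+\ln\ln n+\ln132$. Also $L+1\le2\ln n$. Substituting these into $u+41$ proves the theorem. □

## 7. The Trade-off

Let $\Gamma_n(\mathcal F)$ be the supremum of $g^*/g(\mathcal F)$ over all $n$-item instances with monotone costs. We read the ratio as infinite if $g(\mathcal F)\le0$.

**Corollary 1.** *Let $n\ge3$. The following hold with absolute implied constants.*

*(i) For $1\le\ell\le n$, the polynomials $\mathcal P_\ell$ of degree at most $\ell$ satisfy*
$$\big|\Gamma_n(\mathcal P_\ell)-\ln(n/\ell)\big|\le3\ln\ln n+O(1).$$
*The lower bound holds for every family of dimension at most $\binom{n+\ell}{\ell}$.*

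*(ii) For $n<m\le2^n$,*
$$\inf_{\dim\mathcal F\le m}\Gamma_n(\mathcal F)=\ln\frac{n}{\ln m}+O(\ln\ln n).$$

**Proof.** For (i), the upper bound is Theorem 3. For the lower bound, apply Theorem 1 with $m=(n+1)^\ell\ge\binom{n+\ell}\ell$, so that $x=n/(\ell\ln(n+1))$. If $x<x_0$, the claim already follows from $\Gamma_n\ge1$.

For (ii), the lower bound follows from Theorem 1 in the same way. For the upper bound, apply Theorem 3 with $\ell=\lfloor\ln m/\ln(n+1)\rfloor$. □

These statements concern the value of the bound. The upper bounds do not assert that the constraints (1) can be separated efficiently. The lower bounds hold no matter how much computation is spent on choosing $h$.

## 8. Few and Short Routes

The instances of §4 have more routes than the dimension of the family, and each route has about $n/\ln x$ items. Neither feature is needed for polynomials to stall at the linear bound, although without them we prove only a small constant gap. The example hides parity constraints from low-degree polynomials, a device familiar from proof complexity (Grigoriev 2001).

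**Proposition 1.** *There is a constant $c>0$ such that, for infinitely many $n$, some $n$-item instance with route-list costs from $O(n)$ routes of at most seven items satisfies*
$$g^*\ge\tfrac{181}{180}\,g_1\qquad\text{and}\qquad g_\ell=g_1\ \text{ for all }1\le\ell\le cn .$$

**Proof.** Gallager (1963) shows that there are $(3,6)$-regular parity-check codes of linear minimum distance. That is, for some $\delta>0$ and infinitely many $p$, there is a $p\times(p/2)$ matrix $A$ over $\mathbb F_2$ with three ones in each row and six in each column, any $\lfloor\delta p\rfloor$ rows of which are linearly independent.

The column space of $A$ has at most $2^{p/2}$ elements, and a Hamming ball of radius $p/10$ has at most $2^{0.47p}$. So some $z\in\mathbb F_2^p$ is at distance more than $p/10$ from the column space.

*The instance.* Take a left and a right copy of the bipartite graph that joins the rows and columns of $A$. Join the two copies of each row by a cross edge. The resulting graph has $3p$ nodes and $7p$ edges. Orient the cross edges from left to right, and the others arbitrarily.

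A labeling of the edges at a node by elements of $\mathbb F_2$ is *admissible* in the following cases:

- at a column node, if all labels are equal;
- at a left row node, if the labels sum to 0;
- at the right copy of row $j$, if the labels sum to $z_j$.

Create one item for each node, and two items $(e,0)$ and $(e,1)$ for each edge $e$. Thus $n=17p$. Let $\lambda_i=S_i=1$ and $D=7$.

For each node $v$ and each admissible labeling $a$ at $v$, create a route. It contains $v$, the item $(e,a_e)$ for each edge leaving $v$, and the item $(e,1+a_e)$ for each edge entering $v$. Two routes at opposite ends of an edge cover both of its items exactly when they give it the same label.

*The optimal cost.* Consider a cover by $3p+t$ routes. Every node uses at least one route, so at most $t$ nodes use more than one. Read off vectors $y$ and $y'$ from the labels at the left and right column nodes, choosing arbitrarily where there are several.

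If both copies of row $j$ and all their neighbors use only one route, then $(Ay)_j+(Ay')_j=z_j$. A node with several routes affects at most six indices $j$. Hence $6t\ge p/10$, and Lemma 3 gives $g^*\ge3p+p/60$.

*The bounds.* Pricing the node items at 1 and all others at 0 shows that $g_1\ge3p$.

For $\xi\in\{0,1\}^p$, let $s(\xi)$ be the following state. All items of the left copy are full, and all items of the right copy are empty. On cross edge $j$, the item with label $\xi_j$ is full and the other is empty.

Fix $y\in\mathbb F_2^{p/2}$. Running the $3p/2$ left routes determined by $y$ leads from the empty state to $s(Ay)$ in zero time. Running the $3p/2$ right routes determined by $y$ leads from $s(Ay+z)$ to full tanks, and so back to the empty state in time 1. Adding (1) along both paths gives
$$g\le3p+h(s(Ay))-h(s(Ay+z)).$$

Suppose $h$ has degree at most $\delta p$. Then each monomial of $h(s(\xi))$ involves at most $\delta p$ coordinates of $\xi$. For uniformly random $y$, those coordinates are jointly uniform under both $Ay$ and $Ay+z$. Taking expectations gives $g\le3p$. This proves the claim with $c=\delta/17$. □

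Two questions remain open. The first is whether the full trade-off of Corollary 1 persists for polynomials when the number of routes is polynomial in $n$. The second is what replaces it for traveling salesman costs. Theorem 3 applies to such costs, but our hard instances do not address them. Theorem 1 shows that any better guarantee for them must use more than monotonicity and subadditivity.
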